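# On the Least Number of Iterations in Usow's Algorithm for $L_1$ Solutions of Overdetermined Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Usow's algorithm, and the dual simplex algorithm which Abdelmalek showed to be equivalent to it, follow each chosen edge direction as long as the $L_1$ norm decreases, by-passing intermediate vertices. We ask how many iterations are needed when the equations to be exchanged are chosen in the best possible order. It is shown that there are systems of at most $n$ equations, each with a prescribed initial reference, for which every order needs at least $n^{2-o(1)}$ iterations.

More generally, a single connected layer family with $t$ layers on $k$ symbols gives the exponent $\log\lfloor t/2\rfloor/\log k$. A polynomial pivot rule for the algorithm would therefore imply the polynomial Hirsch conjecture in its combinatorial form. In our systems the number $m$ of unknowns grows with $n$, and no $m+1$ residuals vanish together. The Haar condition is not imposed, and there are edges of constant norm, which the algorithm does not follow.

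## 1. INTRODUCTION

Let $C=(c_{ij})$ be an $n\times m$ matrix of rank $m<n$. An $L_1$ solution of $CA=f$ is a vector $A=(A_1,\dots,A_m)$ minimizing

$$R(A)=\sum_{i=1}^n|r_i|,\qquad r_i=c_{i1}A_1+\cdots+c_{im}A_m-f_i. \tag{1}$$

A *reference* is a set of $m$ equations with independent rows, and its solution is a *vertex*. The system is *nondegenerate* if no $m+1$ residuals vanish at one point.

An *iteration* of Usow's algorithm [13] drops one equation from the reference, provided that $R$ can be decreased on the line determined by the others. It goes to a vertex minimizing $R$ on that line, and the equation met there completes the new reference. For a nondegenerate system, an iteration is possible at every vertex which is not optimal.

Abdelmalek [1] removed the Haar condition from this method and identified an iteration with a run of dual simplex steps in one row of the tableau. Iterations of the same kind are used by Barrodale and Roberts [4]. It is remarked in [1] that taking the reference equations in succession need not be the best policy. How much can be gained by choosing them freely?

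Given a nondegenerate system and an initial reference, consider the *least* number of iterations leading to an $L_1$ solution. Let $U(n)$ be the largest value of this number for systems of at most $n$ equations. No pivot rule, however expensive to evaluate, can guarantee fewer than $U(n)$ iterations.

For the ordinary simplex method, superpolynomial lower bounds are known for large classes of rules [5, 7] and for coherent monotone paths [6]. The published bounds known to us which apply to *all* rules, such as those of Todd [12] and Santos [10], are linear in the number of constraints.

Larger bounds are known in an abstraction due to Eisenbrand, Hähnle, Razborov and Rothvoß [8]. A *connected layer family* on $k$ symbols is a sequence $\mathcal L_0,\dots,\mathcal L_{t-1}$ of disjoint nonempty families of subsets of $\{1,\dots,k\}$, all the subsets having the same size, with the following property.

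> For every set $H$, the indices $j$ such that $H$ is contained in a member of $\mathcal L_j$ form an interval.

Let $T(k)$ be the largest possible $t$. It is proved in [8] that

$$T(k)\ge c\,k^2/\log k \tag{2}$$

for some $c>0$ and arbitrarily large $k$, and that the quasi-polynomial upper bound of Kalai and Kleitman [9] holds for $T(k)$. The combinatorial form of the polynomial Hirsch conjecture asserts that $T(k)$ is polynomially bounded; see [11]. Layer families need not come from any system of linear equations or inequalities. We prove nevertheless that

$$\liminf_{n\to\infty}\frac{\log U(n)}{\log n}\ \ge\ \sup_{k\ge2}\frac{\log\lfloor T(k)/2\rfloor}{\log k}\ \ge\ 2. \tag{3}$$

The idea is to attach a copy of a smaller $L_1$ problem to each symbol, and to force the algorithm to solve these $k$ copies $\lfloor t/2\rfloor$ times in all. In Section 2 the smaller problem is put in a convenient form. In Section 3 a control problem is built from the layer family. The two are coupled in Section 4, and (3) is proved in Section 5. The scope of the result is discussed in Section 6.

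## 2. TRAPS

Write $\ell^+=\max(\ell,0)$. It is convenient to replace (1) by a function

$$F=\ell_1^++\cdots+\ell_n^+$$

on $\mathbb R^m$, the $\ell_j$ being nonconstant affine functions. We call the sets $\ell_j=0$ the *planes* of $F$. References, vertices and iterations are defined as before, and the planes of the current reference are said to be *held*. If the minimizers on a line form an interval, either end may be chosen. A vertex is *simple* if exactly $m$ of the $\ell_j$ vanish there.

The function $F$, with a reference of *starting planes*, is a *trap of length $L$* if the following hold.

(T1) $F(A)\to\infty$ as $\|A\|\to\infty$, and at some point all the $\ell_j$ are negative.

(T2) Every vertex reached from the start in fewer than $L$ iterations is simple. At such a vertex $F>0$, the $\ell_j$ of the starting planes are nonpositive, and $F$ has nonzero slope in each edge direction which leaves a starting plane.

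LEMMA 1. *A trap of length $L$ remains one if the constant terms of the $\ell_j$ are changed slightly. If there is a trap of length $L$ with $n$ planes, then $U(n+1)\ge L$.*

*Proof.* The slopes at a simple vertex depend only on the gradients of the $\ell_j$ and on the signs of those which do not vanish there. They are therefore unaffected by a small change of the constants. These slopes decide whether an iteration is possible and whether a vertex is an end of an interval of minimizers. By induction, the sequences of references produced by fewer than $L$ iterations are unchanged. This proves the first statement.

Now choose the constants generically, and put $\ell_0=\sum\ell_j+\text{const}$. Take this last constant generic and so large that $\ell_0>0$ wherever $F$ is at most its starting value. Then $\sum_{j=0}^n|\ell_j|$ equals $2F+\text{const}$ on that set and is at least $2F+\text{const}$ elsewhere. (If $\ell_0$ is constant, omit it.) Thus the nondegenerate system $\ell_j=0$ has the same iterations as $F$, and its $L_1$ solutions satisfy $F=0$. ∎

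LEMMA 2. *Given a trap of length $L$ with $n$ planes in $\mathbb R^m$, put $q=m+1$. There is a trap $G(\xi)$ of length $L$ with $n+4q+2$ planes in $\mathbb R^q$ having the following properties.*

(a) *The functions $(\pm\xi_i-1)^+$ are terms of $G$. The affine functions of all other terms are negative on the cube $D=[-1,1]^q$.*

(b) *The starting planes are $\xi_i=s_i$. Every vertex reached in fewer than $L$ iterations satisfies $s_i\le\xi_i<-1$ for all $i$.*

(c) *Let a line be cut out by $q-1$ planes, not all facets of $D$, each being a plane of $G$ or of the form $\xi_i=\mathrm{const}\le s_i$. Suppose that $G$ is affine on the line near its point $\xi$. If some $|\xi_i|<1$, or if $\xi$ lies outside a certain bounded set $\Omega$, then the slope there is not zero.*

*These properties survive small changes of the constants in the terms other than $(\pm\xi_i-1)^+$.*

*Proof.* Choose coordinates in which the starting terms of $F$ are $(-A_i)^+$. Let all $\ell_j$ be negative at $A^*$, so that $A^*$ has positive coordinates. Introduce a variable $h$, and let $V$ be the set of points $(A,1)$ with $A$ reachable in fewer than $L$ iterations. Put

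$$\xi=(A,h)-\Lambda(A^*,1),$$

$$G=\mu\sum_j\bigl(h\,\ell_j(A/h)\bigr)^++\mu'(1-h)^++\Bigl(\theta-\kappa h+\sum_iA_i\Bigr)^++\sum_{i,\pm}(\pm\xi_i-1)^++\sum_{l=1}^{2q}\omega_l^+. \tag{4}$$

Here $h\,\ell_j(A/h)$ is a linear function of $(A,h)$. We take $\kappa>\sum A_i^*$, and $\theta$ so large that the third term is positive on $V$. Then $\mu$, $\mu'$ and $\Lambda$ are taken large, in this order.

The inequalities $\omega_l\le0$ define a parallelotope $\Omega$ containing $V$ and $D$ in its interior. We choose it within a distance independent of $\Lambda$ of the segment from $(A,h)=0$ to $\xi=0$, and we take the gradients of the $\omega_l$ generic.

Near the convex hull of $V$, every $\xi_i$ is less than $-1$, and the last three parts of (4) add up to $-(\kappa+1)h+\text{const}$. So there $G=\mu F+\text{const}$ on the plane $h=1$.

If this plane is dropped at a point $(A,1)$ of $V$, the slopes in the two directions are $\mu F(A)-\kappa-1$ and $\mu'-\mu F(A)+\kappa+1$. Both are positive. Hence, with the starting planes $A_i=0$ and $h=1$, the first $L-1$ iterations are those of $F$. This gives (T2) and (b).

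All coordinates of $(A^*,1)$ are positive. So a point of $\Omega$ with some $|\xi_i|<1$ is within a distance independent of $\Lambda$ of $\xi=0$. For large $\Lambda$, the affine functions in the first three parts of (4) are negative at all such points and on $D$. This gives (a) and (T1).

For (c), suppose first that $\xi\notin\Omega$. Some $\omega_l$ is positive at $\xi$, and its generic gradient makes the slope nonzero. Otherwise $\xi\in\Omega$ and some $|\xi_i|<1$. The line is then cut out by facets of $D$ and at least one facet of $\Omega$, so $\xi\notin D$. The terms positive at $\xi$ are cube terms, and the sum of their gradients is not spanned by the normals of the held facets of $D$. Since the other held normals are generic, the slope is again nonzero.

The last statement follows from Lemma 1 and the same arguments. ∎

Only finitely many slopes can occur in (c), so they are bounded away from zero.

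## 3. THE CONTROL PROBLEM

Fix a connected layer family $\mathcal L_0,\dots,\mathcal L_{t-1}$ on $k$ symbols, with $k,t\ge2$, and put $\mathcal L_t=\mathcal L_{t-1}$.

Consider the planar map with a vertex $z$, vertices $w_j,v_j,a_j,o_j,b_j,c_j,g_j,e_j$ for $j$ modulo $t+3$, and faces

$$\begin{aligned}
W&=w_0v_0a_0w_1v_1a_1\cdots, & P_j&=w_jo_jb_jg_jv_j, & Q_j&=v_jg_je_ja_j,\\
S_j&=b_jc_je_jg_j, & X_j&=a_je_jo_{j+1}w_{j+1}, & Z_j&=z\,c_{j-1}e_{j-1}o_jb_jc_j.
\end{aligned}$$

Any two faces meet in at most a vertex or an edge. By Steinitz's theorem the map is that of a convex 3-polytope $Y$. By the theorem of Barnette and Grünbaum [3], the shape of one facet of such a polytope may be prescribed. We give the vertices of $W$, in the order listed, the plane coordinates

$$(\lambda^i,\lambda^{2i}),\qquad i=0,1,2,\dots, \tag{5}$$

where $\lambda>0$ will be small.

Apart from $z$, only the $e_j$ have degree greater than three. Let $Y_\epsilon$ be obtained by moving each facet $S_j$ inward by a small distance $\epsilon$. Then $e_j$ splits into two vertices:

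- $e_j'=Q_j\cap S_j\cap X_j$, adjacent to $g_j$ and $a_j$;
- $e_j''=Z_{j+1}\cap S_j\cap X_j$, adjacent to $c_j$ and $o_{j+1}$.

They are joined by a *short edge*, whose direction does not depend on $\epsilon$. The other edges keep their directions.

Place $k$ *tokens*, one for each symbol, at $o_0$. They move along edges of $Y_\epsilon$ in *sweeps* $j=0,\dots,t$, each consisting of *rounds* $x=1,\dots,k$. In round $x$ of sweep $j$, token $x$ is *active* and the others *rest*. The active token starts at $w_j$ or $o_j$, and the round ends when it reaches $w_{j+1}$ or $o_{j+1}$.

A token resting at $w_i$ may move to $o_i$ at any time. Let $H$ be the current set of resting tokens on $W$. Call $x$ *admissible* if $H\cup\{x\}$ is contained in a member of $\mathcal L_j$. Its moves are listed in Table I, together with a face of $Y$ to be used below. The index $j$ is suppressed.

TABLE I

| Position | Moves if admissible | Face | Moves if not | Face |
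|---|---|---|---|---|
| $w$ | $v,\ o$ | edge $a_{j-1}w$ | $o$ | $W$ |
| $v$ | $g,\ a$ | edge $wv$ | | |
| $o$ | $b$ | $X_{j-1}$ | $b$ | $X_{j-1}$ |
| $c$ | $b,\ e''$ | edge $cz$ | $e''$ | $Z$ |
| $b$ | $g$ | $Z$ | $c$ | $P$ |
| $g$ | $e'$ | $P$ | | |
| $e'$ | $a$ | $S$ | | |
| $e''$ | $o_{j+1}$ | $S$ | $o_{j+1}$ | $S$ |
| $a$ | $w_{j+1}$ | $Q$ | | |

Since $H$ can only shrink during a round, an admissible token stays admissible, and the blank cases never arise. A token enters $W$ only by a move $e_j'\to a_j$. A move leaving $W$ is an *exit*. A *state* is a position of the tokens reachable during these sweeps.

LEMMA 3. *At least $\lfloor t/2\rfloor$ exits occur in sweeps $0,\dots,t-1$.*

*Proof.* Suppose that sweep $j$ has no exit, and let $I$ be the set of tokens on $W$ at its end. The last token of $I$ to be active, if there is one, was admissible. So $I$ lies in a member of $\mathcal L_j$. Each token outside $I$ was inadmissible for some $H\subseteq I$. Hence $I\in\mathcal L_j$.

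The layers are disjoint and their members have equal size. So two consecutive sweeps among the first $t$ cannot both be without an exit. ∎

Regard a state $\sigma$ as a vertex of $Y^k$, identifying $e_j'$ and $e_j''$ with $e_j$. Let $\Gamma(\sigma)$ be the face of $Y^k$ whose factors are the face in Table I for the active token, $W$ for the tokens of $H$, and $Y$ for the others. Inspection of the table shows that each edge of $Y_\epsilon^k$ at a state is a move, is a short edge, or corresponds to an edge of $\Gamma(\sigma)$. Also, the edge of a move ending in $\sigma$ belongs to $\Gamma(\sigma)$.

LEMMA 4. *There is a function $\Phi=\sum_\sigma\ell_\sigma^+$ on $\mathbb R^{3k}$ with the following properties.*

(a) *At each state, $\Phi>0$ and no $\ell_\sigma$ vanishes. All $\ell_\sigma$ are negative at $(o_{t+1},\dots,o_{t+1})$.*

(b) *At a state $\sigma$, $\Phi$ has positive slope along every edge of $\Gamma(\sigma)$. It has negative slope throughout every move from one state to another.*

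(c) *If the active token is at $e_j$, the derivative of $\Phi$ in the direction of the short edge is zero.*

*Proof.* Order the states by rounds, and within a round by decreasing $|H|$, with sets of equal size in any order. For fixed $H$ use the order $w,v,o,c,b,g,e,a$ if $x$ is admissible, and $w,o,b,c,e$ if not. We claim that

$$\Gamma(\sigma)\text{ contains no state later than }\sigma. \tag{6}$$

A state in $\Gamma(\sigma)$ has the tokens of $H$ on $W$. Unless the face in Table I is $W$, it contains no position of $x$ from a later round, and no later position for the same $H$. This proves (6), except when $x$ is at $w_j$ and inadmissible.

In that case $H\cup\{x\}$ lies in a member of an earlier layer, as is seen from the last entry of a token into $W$. By the interval property it lies in no member of $\mathcal L_i$ for $i\ge j$.

Suppose that a later state has all of $H\cup\{x\}$ on $W$. It belongs to a later round, so on the way to it $x$ visits some $a_i$ with $i\ge j$. Consider the last moment on this way at which a token of $H\cup\{x\}$ is at a vertex $a_i$. At that moment $i\ge j$, all of $H\cup\{x\}$ is on $W$, and the token is admissible. This contradiction proves (6).

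Let $\varphi_\sigma$ and $\psi_\sigma$ be affine functions, nonnegative on $Y^k$, which vanish there exactly on $\Gamma(\sigma)$ and at $\sigma$, respectively. Put

$$\ell_\sigma=M_\sigma(\eta+\eta\psi_\sigma-\varphi_\sigma).$$

For small $\eta>0$ this is positive at the vertices of $\Gamma(\sigma)$ and negative at all other vertices. It increases along the edges of $\Gamma(\sigma)$ at $\sigma$. This gives (a).

By (6), the terms of earlier states vanish near $\sigma$. Choose the weights $M_\sigma$ from the last state backward, each so large that $\ell_\sigma$ dominates the terms already chosen. This gives the first part of (b). The second follows by convexity from the first, applied at the end of the move.

In case (c), the short edge is parallel to the facets $S_j$ and $X_j$, which meet in $Y$ only at $e_j$. So $\varphi_\sigma$ and $\psi_\sigma$ may be taken constant in its direction. When choosing $\ell_\sigma$, add to it a linear function which cancels the derivative at $\sigma$, in that direction, of the terms already chosen. This function is independent of $M_\sigma$, so for large $M_\sigma$ it changes none of the signs used above. ∎

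Property (6) is the condition familiar from shellings. No linear function is required to induce this order.

## 4. ATTACHING A TRAP TO A TOKEN

Let $G$ be as in Lemma 2. We construct a function $\Psi(y,\xi)$, where $y\in\mathbb R^3$ is the position of one token. After each entry into $W$, a single iteration will carry $\xi$ to the start of the trap, by-passing the planes in between. The token will then be unable to exit before the trap has been run. The dependence of the planes on $y$ is in the spirit of deformed products [2].

For each facet of $Y_\epsilon$, use its name also for an affine function which vanishes on it and is positive inside. Scale these so that $Q_j+Z_{j+1}$ is constant on the short edge at $e_j$.

Choose $\beta>2\max|s_i|$ so that the box $\|\xi\|_\infty<\beta$ contains $\Omega$ and all vertices formed by planes of $G$ and planes $\xi_i=\text{const}\in[2s_i,1]$. For each vertex $p$ of $Y$, let $d_p$ be an affine function which vanishes at $p$ and is at least $\beta+2$ at the other vertices. Take $d_{e_j}$ constant in the direction of the short edge.

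The function $\Psi$ is the sum of four kinds of terms. In them $1\le i\le q$ and $0\le j\le t$, the constant $N$ is large, and $\delta,\delta'$ are small.

*Trap terms.* Each term $\ell^+$ of $G$ is replaced by

$$\bigl(\ell(\xi)+N\,W(y)\,\ell(0)\bigr)^+. \tag{7}$$

Thus the trap is dilated by the factor $1+NW(y)$. The terms coming from $(-\xi_i-1)^+$ are multiplied by $1-\delta$.

*Stations.* A station with *radius* $\rho$ and *gauge* $\phi$ consists of the terms

$$\delta'\bigl(\pm\xi_i-\rho(1+N\phi(y))\bigr)^+. \tag{8}$$

There is an initial station with radius $\beta$ and gauge $d_{o_0}$. For each $j$ there are five more, with gauges

$$P_j,\qquad Q_j,\qquad S_j,\qquad Q_j+X_j,\qquad Z_{j+1}+X_j.$$

Their radii lie in $(0,1)$. They decrease strictly along this list and from each $j$ to the next, except that the last two in the list are equal. A station is *present* at a vertex $p$ of $Y$ if, for $\epsilon=0$, its gauge vanishes at $p$.

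*Carriers.* Let $a_j$ be the vertex with index $i_0$ in (5). There is an affine function $\gamma_j$ whose value at the vertex of $W$ with index $i'$ is $(1-\lambda^{i'-i_0})^2$. The carriers of index $j$ are the planes of the terms

$$\delta'\bigl((1+3\lambda)\,s_i\,(\gamma_j(y)+NW(y))-\xi_i\bigr)^+. \tag{9}$$

Let $\lambda$ be small. At vertices of $W$ before $a_j$, these planes lie below $\xi_i=-\beta$. At $a_j$ they are $\xi_i=0$. At later vertices of $W$ they lie strictly between $(1+3\lambda)s_i$ and $s_i$, and we then call them *passed*.

*Brakes.* For each vertex $p\ne z$ of $Y$ with index $0,\dots,t$, include

$$\delta\bigl(\xi_i-\rho_p-d_p(y)\bigr)^++(\delta-\nu_p\delta')\bigl(-\xi_i-\rho_p-d_p(y)\bigr)^+. \tag{10}$$

Here $\nu_p=1,2,3$ for $p=w_j,v_j,a_j$, respectively, and $\nu_p=0$ otherwise.

If $p$ is not an $a_j$, we take $\rho_p<1$ greater than the least radius present at $p$ and less than every other radius present there. If $p=a_j$, we take $\rho_p>0$ less than every radius present, and we add the terms

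$$\tfrac12\delta'\bigl(\xi_i+\tfrac12\rho_p-d_p(y)\bigr)^+. \tag{11}$$

We call $[-\rho_p,\rho_p]$ the *zone* at $p$.

The constants are chosen in the following order.

1. Take $\lambda$ small, and fix $Y$, the radii and the zones.
2. Perturb the constants of the terms of $G$, other than the cube terms, so that no $q+1$ planes of $\Psi(p,\cdot)$ meet in the box $\|\xi\|_\infty<\beta$ for any vertex $p$ of $W$. This is possible because the remaining planes which meet the box, for large $N$, are distinct planes $\xi_i=\text{const}$ independent of $N$. The carriers are kept fixed in this step.
3. Take $\delta$ small, then $N$ large, then $\delta'\le1/N$ small, and finally $\epsilon$ small.

For large $N$, the stations not present at $p$ vanish on the box, and so do the trap terms and carriers if $p\notin W$. The brakes of other vertices also vanish there.

The following fact is read from Table I.

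> (∗) At $w_j,o_j$ the innermost station has gauge $P_j$; at $v_j$ it has gauge $Q_j$; at $b_j,c_j,g_j$ it has gauge $S_j$; at $e_j'$ it has gauge $Q_j+X_j$; and at $e_j''$ it has gauge $Z_{j+1}+X_j$. In each case this gauge vanishes along every move from that vertex.

A *reference at* a vertex $p$ of $Y_\epsilon$ is a set of $q$ planes of $\Psi$ determining $\xi$ when $y=p$. It is *regular* if it is of one of two types.

- It is *inner* if each plane belongs to a station whose gauge vanishes at $p$, or is a facet of $D$ with $p\in W$, or is a carrier of index $j$ with $p=a_j$.
- It is *outer* if $p\in W$ and its planes are trap planes or passed carriers, not all facets of $D$.

By our choices, no further plane of $\Psi$ passes through the vertex of a regular reference.

LEMMA 5. *An iteration for $\Psi(p,\cdot)$ takes a regular reference to a regular reference. From an inner reference at $a_j$, it brings in a carrier of index $j$.*

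*Proof.* Suppose first that the $q-1$ retained planes are all of the kinds allowed in an inner reference. The line is then parallel to a coordinate axis, and the brakes force the minimizers into the zone. If $p$ is not an $a_j$, the minimizers form the interval between the two planes of the innermost station. If $p=a_j$, then (9) and (11) give the unique minimizer $\xi_i=0$. The new reference is inner in both cases.

In the remaining case the line is as in Lemma 2(c), and the slopes of $\Psi(p,\cdot)$ differ from those of $G$ by $O(\delta)$. Any plane other than a trap plane or a passed carrier has the form $\xi_i=\text{const}$, with $|\xi_i|<1$ or $|\xi_i|\ge\beta$. Where it crosses the line, $G$ is affine along the line, with slope bounded away from zero. So the iteration does not stop there, and the new reference is outer. ∎

LEMMA 6. *Suppose that the $q$ carriers of index $j$ are held at $w_{j+1}$. Then the reference remains outer until at least $L$ iterations as in Lemma 5 have been made, even if $y$ advances along $W$ between them.*

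*Proof.* Let $p\in W$, and let $-\beta<\xi_i<-1$ for all $i$. Apart from passed carriers, exactly $\nu_p$ of the terms (8) and (9) are positive for each $i$. Together with the brake they restore the weight $\delta$ removed from $(-\xi_i-1)^+$. Hence in this region

$$\Psi(p,\xi)=G(\xi)+\text{const}+(\text{terms of passed carriers}), \tag{12}$$

and the last terms vanish when all $\xi_i\ge s_i$.

Associate with the current reference the reference for $G$ obtained by replacing each held carrier by the parallel starting plane. Initially this is the starting reference, and motion of $y$ does not change it. We follow the first $L-1$ iterations.

Holding a carrier amounts to shifting a starting plane by $O(\lambda)$, and terms whose planes are parallel to a held plane are constant on the line searched. So, as in Lemma 1, dropping any plane other than a starting plane or carrier has the same possible outcomes as for $G$.

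Now let the starting plane $\xi_i=s_i$, or its carrier, be dropped. By (T2), $G$ increases strictly as $\xi_i$ falls below $s_i$, and has nonzero slope just above $s_i$. Since $\delta'$ is small, the iteration either replaces the carrier by the starting plane or has an outcome possible for $G$.

Thus after fewer than $L$ iterations the associated reference is reachable for $G$ in fewer than $L$ iterations. By Lemma 2(b), the actual reference is outer. ∎

Now hold a regular reference and move $y$ at unit speed along an edge of $Y_\epsilon$. Given a number $B'$, call the edge *blocked* if the initial slope of $\Psi$ exceeds $B'$.

LEMMA 7. *There is a number $B$ such that, for any $B'$, the constants $N,\delta',\epsilon$ can be chosen so that the following hold.*

(a) *The initial slope is at least $-B$. On a short edge it is at least zero.*

(b) *An edge leaving $W$ is blocked if the reference is outer. The move $a_j\to w_{j+1}$ is blocked if a station plane is held.*

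(c) *If a move of Table I is not blocked, the slope is at most $B$ throughout it, and the reference at its end is regular.*

*Proof.* All $O(1)$ bounds below are independent of $N,\delta',\epsilon$.

Let the reference be outer. Along an edge of $W$ the trap planes are fixed and the carriers move at speed $O(1)$. So the slope is $O(1)$ throughout, and after a move the reference is still outer.

On an edge leaving $W$, use $W(y)$ as parameter. By (7) and (9), the velocity of $\xi$ is $N(\xi+O(\lambda))+O(1)$. The trap terms are homogeneous in $(\xi,1+NW)$, so the initial slope is

$$N\bigl(G(\xi)+O(\lambda)+O(\delta)\bigr)+O(1).$$

The constant in $O(\lambda)$ depends only on $G$. An outer vertex is bounded away from $D$, so $G(\xi)$ is bounded away from zero. The edge is therefore blocked for large $N$.

Now let the reference be inner. The trap terms are initially zero, and the terms (8), (9) and (11) contribute $O(1)$, since $\delta'N\le1$. Each held station plane or facet of $D$ either stays fixed or moves away from $\xi_i=0$ at a speed of order $N$. If such a plane lies outside the zone and moves, the brakes contribute a positive slope of order $\delta N$, and the edge is blocked. In all other cases they contribute $O(1)$ to the initial slope. This gives the first part of (a).

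The stations present at $a_j$ lie outside the zone, and their gauges increase toward $w_{j+1}$. This completes (b).

On a move which is not blocked, all held station planes and facets of $D$ are therefore fixed, by (∗). If the edge is not in $W$, only planes of stations with radius less than one are held, and the trap terms vanish throughout. If it is in $W$, the trap planes are fixed and $\xi$ moves at speed $O(1)$. In either case the slope is $O(1)$ throughout. The final reference is inner, unless a carrier is held on the move $a_j\to w_{j+1}$. In that case no station plane is held, and it is outer. This proves (c).

There remains the short edge at $e_j$. On it the brakes (10) do not depend on $y$. If a plane of the station with gauge $Q_j$ is held, we are at $e_j'$, and the slope is positive of order $\delta N$ as above. Otherwise consider each coordinate separately.

- If it is held by the innermost station, all its terms are initially zero.
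- If it is held by the station with gauge $S_j$, it stays fixed. Its only varying positive terms belong to the two stations with gauges $Q_j+X_j$ and $Z_{j+1}+X_j$. Their sum is constant, because the radii are equal and $Q_j+Z_{j+1}$ is constant on the edge.

So the slope is zero. ∎

## 5. THE LOWER BOUND

Put $\tau=\lfloor t/2\rfloor$.

LEMMA 8. *If there is a trap of length $L$ with $n$ planes in $\mathbb R^m$, then there is one of length $\tau L$ with at most $kn+C_0m$ planes in $\mathbb R^{k(m+4)}$. The constant $C_0$ depends only on the layer family.*

*Proof.* Give token $x$ the variables $y^x\in\mathbb R^3$ and $\xi^x\in\mathbb R^q$, and put

$$F'=M\,\Phi(y^1,\dots,y^k)+\sum_{x}\Psi(y^x,\xi^x)+M'\sum_x\sum_{E}\bigl(-E(y^x)\bigr)^+,$$

where $E$ runs over the facets of $Y_\epsilon$.

Choose $M$ so that the slopes of $M\Phi$ in Lemma 4(b) exceed $B$ in absolute value. Choose $B'$ greater than the Lipschitz constant of $M\Phi$, and then $N,\delta',\epsilon$ as in Lemma 7. For small $\epsilon$, the slope statements of Lemma 4 hold on $Y_\epsilon^k$, because $\Phi$ is affine near each state. Finally take $M'$ so large that every edge direction leaving $Y_\epsilon^k$ has positive slope.

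The starting planes are, for each $x$, the three facets at $o_0$ and the $q$ lower planes of the initial station. The number of states depends only on the layer family, and $\Psi$ has $n+O(q)$ terms. This gives the bound on the number of planes.

We claim that, until sweep $t-1$ has been completed, $(y^1,\dots,y^k)$ is a state, and for each $x$ the reference consists of the three facets at $y^x$ and a regular reference at $y^x$. This holds at the start. If a plane of some $\Psi(y^x,\xi^x)$ is dropped, only $\xi^x$ varies, and Lemma 5 applies. If a facet is dropped, a descent must begin along an edge of $Y_\epsilon$, and there are three cases.

1. On an edge corresponding to one of $\Gamma(\sigma)$, the slope is positive, by Lemmas 4(b) and 7(a).
2. On a short edge the slope is nonnegative, by Lemmas 4(c) and 7(a).
3. On a move, either the edge is blocked and the initial slope is positive, or the slope is negative throughout. In the latter case the iteration ends at the other end of the edge, takes in the facet met there, and gives a regular reference by Lemma 7(c).

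This proves the claim.

A token enters $W$ at some $a_j$ holding only station planes. By Lemmas 5 and 7(b), it can proceed to $w_{j+1}$ only after all of them have been replaced by carriers of index $j$. By Lemmas 6 and 7(b), at least $L$ iterations in $\xi^x$ then precede its next exit. Different exits use different iterations. By Lemma 3, sweeps $0,\dots,t-1$ therefore take at least $\tau L$ iterations.

Hence the claim covers every vertex reached in fewer than $\tau L$ iterations. Such a vertex is simple, has $F'>0$, and lies on the required side of the starting planes. Dropping a starting facet never gives one of the short edges in case 2, so the slopes are nonzero by cases 1 and 3 and the choice of $M'$. Dropping a plane of the initial station gives nonzero slopes because of the brakes. Thus (T2) holds.

On a sublevel set of $F'$, the facet terms bound the $y^x$, and the cube terms then bound the $\xi^x$. All affine functions in $F'$ are negative when each $\xi^x=0$ and each $y^x$ is an interior point of $Y_\epsilon$ near $o_{t+1}$. Thus (T1) holds. ∎

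THEOREM 1. *Suppose that there is a connected layer family with $t\ge2$ layers on $k\ge2$ symbols. Then, for some $c>0$ and all large $n$,*

$$U(n)\ge c\left(\frac{n}{\log n}\right)^{\alpha},\qquad \alpha=\frac{\log\lfloor t/2\rfloor}{\log k}.$$

*Proof.* The function $(-A)^++(1-A)^++(A-2)^+$ on $\mathbb R$, started at $A=0$, is a trap of length one. Apply Lemma 8 to it $s$ times. The dimensions and numbers of planes satisfy

$$m_{s+1}=k(m_s+4),\qquad n_{s+1}\le kn_s+C_0m_s.$$

So $m_s=O(k^s)$ and $n_s+1\le C_1sk^s$ for $s\ge1$, while the length is $\tau^s=(k^s)^\alpha$. Take the largest $s$ with $C_1sk^s\le n$ and apply Lemma 1. ∎

THEOREM 2. *For every $\alpha<2$ and all large $n$, there is a nondegenerate system of at most $n$ equations, with an initial reference, on which Usow's algorithm needs at least $n^\alpha$ iterations for every order of exchanges. Further, if $U(n)=O(n^\alpha)$ for some $\alpha$, then $T(k)\le2k^\alpha+1$ for all $k\ge2$.*

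*Proof.* Theorem 1 gives the first inequality in (3), and (2) gives the second. Both statements follow from (3). ∎

## 6. COMMENTS AND CONCLUSION

Theorem 2 applies to the dual simplex algorithm of [1, Section 5] with any rule for selecting a row, provided that the selected row is pursued until its basic variable is within bounds. It does not cover variants, such as rule (37) of [1], which may change rows after each single step. The initial reference is prescribed, so nothing is asserted about procedures for choosing it.

Two features of the algorithm are used in the proof. The first is the by-passing of vertices: the planes of $\Phi$ are crossed but never held, and a trap is reset in one iteration. For this reason we make no claim about diameters of polytopes.

The second is that an exchange is made only when the norm decreases. The short edges may have slope zero, which in the tableau of [1] corresponds to a basic variable equal to $0$ or $2$. By Lemma 1, the examples survive small changes of $f$. Changes of $C$ may tilt the short edges, and we have not proved the same bound for matrices satisfying the Haar condition.

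The exponent 2 comes only from (2). By Theorem 1, one layer family with $\lfloor t/2\rfloor>k^2$ would raise it, and any superpolynomial lower bound for $T(k)$ would exclude every polynomial pivot rule for Usow's algorithm.
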